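# Interactive Structure Discovery with Arbitrarily Many Responses

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dimension-based query bounds known for interactive structure discovery grow with the number of possible responses, and say nothing when a response is a real number or a string. We determine what a splitting index $(\rho,\epsilon,\tau)$ and a graph dimension $k$ guarantee when the responses are unrestricted. For $\rho=1/2$ and fixed $k$, the worst-case query complexity is $(\log 1/\tau)^{k+o(1)}$, so the dimension moves from a factor to the exponent. Over a wide range of larger $k$, it is $\exp\big((1+o(1))\sqrt{2\ln k\,\ln(1/\tau)}\big)$.

## 1 Introduction

In interactive structure discovery (Tosh and Hsu, 2020), a learner asks atomic questions about an unknown structure until it has pinned down some aspect of that structure. The framework puts no restriction on the set $\mathcal Y$ of responses. Indeed, one of its motivating examples is a matrix whose entries are real numbers.

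The theory is less general than the framework. For a class with graph dimension $k$ and average splitting index $(\rho,\epsilon/2,\tau)$, Tosh and Hsu (2020, Theorem 9) show that a target drawn from the prior is found to accuracy $\epsilon$, with probability $1-\delta$, after

$$O\left(\frac k\rho\left(\log\frac{|\mathcal Y|}{\epsilon\tau\delta}+\log^2\frac k\rho\right)\right)\tag{1}$$

queries. This is void when $\mathcal Y$ is infinite. In passive learning, the graph dimension gives bounds that do not involve $|\mathcal Y|$, so one might expect the term $\log|\mathcal Y|$ to be an artifact. Can it be removed? If not, does interaction still give a large saving when $\mathcal Y$ is infinite?

We show that the term cannot be removed, that a large saving survives, and how large that saving is. Write $L=\log(1/\tau)$, and take $\rho=1/2$ and $\epsilon=\tau/8$. The worst-case query complexities are as follows.

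| Responses | Class | Queries |
|---|---|---|
| boundedly many | fixed graph dimension $k$ | $O(L)$, by (1) |
| unrestricted | fixed graph dimension $k$ | $L^{k+o(1)}$ |
| unrestricted | graph dimension $L^{\omega(1)}\le k\le 2^{o(L)}$ | $2^{(1+o(1))\sqrt{2L\log k}}$ |
| unrestricted | DS dimension $1$ | $\Omega(2^{L/2})$ |

To our knowledge, the best earlier bound in these parameters that is free of $|\mathcal Y|$ is the passive one, $O(kL2^L)$. The analyses of the splitting index by Dasgupta (2005) and Tosh and Dasgupta (2017) are for binary responses, and that of Balcan and Hanneke (2012) is for finitely many. Bounds based on the extended teaching dimension (Hegedüs, 1995; Hanneke, 2007) pay for the logarithm of the number of ways to label the data. Unbounded label sets have been treated in passive learning (Daniely and Shalev-Shwartz, 2014; Brukhim et al., 2022) and in transductive online learning (Hanneke et al., 2024), where the learner does not choose its questions.

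### 1.1 Paper organization

Section 2 fixes the setting. Section 3 presents a recursive algorithm, ELIMINATE. Section 4 bounds its query complexity and states the lower bounds that match it. Section 5 describes the classes behind those lower bounds. All proofs are in the appendix.

## 2 Discovery with unrestricted responses

### 2.1 Structures and distances

A structure is a function from a set $\mathcal A$ of atoms to a set $\mathcal Y$ of responses. An instance consists of a class $\mathcal G$ of structures, a distribution $\mathcal D$ over $\mathcal A$, and a symmetric distance $d:\mathcal G\times\mathcal G\to[0,1]$ with $d(g,g)=0$. No triangle inequality is assumed. The sets $\mathcal G$ and $\mathcal Y$ are arbitrary. We take $\mathcal A$ to be countable to avoid questions of measurability.

The learner knows the instance but not the target $g^*\in\mathcal G$. It may draw atoms from $\mathcal D$, and it may query a drawn atom $a$ to obtain $g^*(a)$. Its goal is to output $g$ with $d(g,g^*)\le\epsilon$. We count queries and draws, and do not charge for computation.

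Logarithms written $\log$ are to base 2. Throughout, $\rho,\epsilon\in(0,1]$, $\delta\in(0,1/2]$, $\tau\in(0,1/4]$ and $L=\log(1/\tau)$.

### 2.2 Splitting

Call a pair $(g,g')$ *far* if $d(g,g')>\epsilon$. The pair *survives* response $y$ to atom $a$ if $g(a)=g'(a)=y$. An atom *$\rho$-splits* a finite sequence of pairs if, for every response, at most a $1-\rho$ fraction of the pairs survive. The class has *splitting index* $(\rho,\epsilon,\tau)$ if every finite sequence of far pairs is $\rho$-split by a set of atoms of mass at least $\tau$ (Dasgupta, 2005; Tosh and Hsu, 2020).

For a distribution $\pi$ over $\mathcal G$, give the pair $(g,g')$ weight $\pi(g)\pi(g')d(g,g')$. The total weight is $\operatorname{avg-diam}(\pi)$. An atom *$\rho$-average splits* $\pi$ if, for every response, at most a $1-\rho$ fraction of the weight survives. The class has *average splitting index* $(\rho,\epsilon,\tau)$ if such atoms have mass at least $\tau$ whenever $\operatorname{avg-diam}(\pi)>\epsilon$.

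### 2.3 Graph dimension

For $f:\mathcal A\to\mathcal Y$, let $\Delta_f(g)=\{a:g(a)\ne f(a)\}$.

**Definition 1** (Natarajan, 1989). The *graph dimension* of $\mathcal G$ is the supremum over $f$ of the VC dimension of $\{\Delta_f(g):g\in\mathcal G\}$.

From now on, the integer $k\ge1$ is an upper bound on the graph dimension.

The proof of (1) uses the fact that $n$ atoms can be answered in at most $(n|\mathcal Y|)^{O(k)}$ ways. No such count holds without $|\mathcal Y|$. For example, let the structures be the strings $x\in\{0,1\}^n$, and let atom $i\in[n]$ return the first $i$ bits of $x$. This class has graph dimension 1, yet it answers its $n$ atoms in $2^n$ ways.

## 3 Discovery by elimination

The graph dimension controls *where* a structure disagrees with a fixed reference $f$. It says nothing about what the structure does there. Our algorithm therefore learns the disagreement set of one reference, and recursively chooses new references inside that set.

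### 3.1 Checking a guess

A *guess* $(f,U)$ is a function $f:\mathcal A\to\mathcal Y$, not necessarily in $\mathcal G$, together with a set $U$ of mass at most $\tau/2$ on which no claim is made. A *counterexample* is an atom $a\notin U$ with $g^*(a)\ne f(a)$. The next lemma is the only place where the algorithm uses the splitting index.

**Lemma 2.** *Suppose $\mathcal G$ has splitting index $(\rho,\epsilon,\tau)$. There is a procedure* CHECK *that, given a guess, either queries a counterexample and returns, or halts the learner with a structure within $\epsilon$ of $g^*$. It makes $O(\frac k\rho\log\frac2\rho)$ queries and draws $O(\frac{k}{\rho\tau}\log^3\frac k{\rho\tau})$ atoms in expectation.*

This is a version of the classical simulation of an equivalence query by a specifying set (Hegedüs, 1995). What remains is to get by with few guesses.

### 3.2 Families of transcripts

A *transcript* is a finite set of atom–response pairs, with at most one pair for each atom. We reserve $\sigma$ for the transcript of all queries made so far, which grows as the algorithm runs. Let $\mathcal K_0$ be the set of transcripts consistent with some structure in $\mathcal G$. A *family* is any subset $\mathcal K\subseteq\mathcal K_0$. For a transcript $\kappa$, put

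$$\mathcal K[\kappa]=\{\kappa'\in\mathcal K:\kappa'\supseteq\kappa\}.$$

We think of a family as a set of possible futures of the interaction. It is *eliminated* once $\mathcal K[\sigma]=\emptyset$. Let $\mathrm{DIS}(\mathcal K)$ be the set of atoms to which members of $\mathcal K$ assign at least two different responses.

If $\kappa$ is defined on $a_1,\dots,a_j$, its *$f$-pattern* on this tuple is $(\mathbb 1[\kappa(a_i)=f(a_i)])_{i\le j}$. A family *$f$-shatters* the tuple if its members give all $2^j$ patterns. No family shatters more than $k$ atoms. Given $f$, a distribution $\mu$ over atoms and $\gamma\in(0,1/6]$, define

$$\Psi(\mathcal K)=\sum_{j=1}^k\gamma^{-j}\Pr_{a_1,\dots,a_j\sim\mu}\big(\mathcal K\ f\text{-shatters }(a_1,\dots,a_j)\big).\tag{2}$$

Shattering probabilities were used as measures of progress by Hanneke (2012) and Goel et al. (2023). Counts of shattered sets were used for partial functions by Alon et al. (2021).

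### 3.3 The algorithm

The algorithm has a step size $\eta\in(0,1/4]$, a depth limit $h$, accuracies $\gamma_0,\dots,\gamma_h\in(0,1/6]$ and sample sizes $s_0,\dots,s_h$. A family is fixed at the moment it is passed to a call.

> **Algorithm 1:** ELIMINATE$(\mathcal K,i)$
>
> 1. If $i>h$, abort the run.
> 2. Let $U=\mathrm{DIS}(\mathcal K)$. If $\mathcal D(U)\le\tau/2$, run CHECK$(f,U)$ and return. Here $f(a)$ is the unique response that $\mathcal K$ assigns to $a$ if there is exactly one, and is arbitrary otherwise.
> 3. Query $s_i$ independent atoms from $\mu=\mathcal D|_U$, called *probes*. Pick $f\in\mathcal G$ consistent with $\sigma$. Define $\Psi$ by (2) from $f$, $\mu$ and $\gamma_i$.
> 4. While $\Psi(\mathcal K[\sigma])\ge1$, call ELIMINATE$(\mathcal K',i+1)$ with
> $$\mathcal K'=\{\kappa\supseteq\sigma:\ \Psi(\mathcal K[\kappa])\ge(1-\eta)\Psi(\mathcal K[\sigma])\}.$$
> 5. If $\mathcal K[\sigma]\neq\emptyset$, call ELIMINATE$(\mathcal K[\sigma],i+1)$.

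The learner runs ELIMINATE$(\mathcal K_0,0)$. We refer to the calls in step 4 as *loop children* and to the call in step 5 as the *last child*. A loop child is asked to rule out the futures in which its parent makes little progress.

Every member of a child's family $\mathcal K'$ is contained in a member of $\mathcal K$. Hence $\mathcal K'\subseteq\mathcal K_0$ and $\mathrm{DIS}(\mathcal K')\subseteq\mathrm{DIS}(\mathcal K)$.

**Lemma 3.** *When a call returns, its family has been eliminated. A call at depth $i$ has at most $1+\eta^{-1}\ln(2\gamma_i^{-k})$ loop children.*

Since $\mathcal K_0$ cannot be eliminated, a run that does not abort must halt inside CHECK with a correct answer.

Two separate effects limit the recursion. The first is that a child's family has already decided, on almost every atom, whether the parent's reference is right. The proof adapts the idea of Hanneke (2012) and Goel et al. (2023).

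**Lemma 4.** *Let $\mathcal K'$ be the family of any child of a call that uses $f,\mu,\gamma$. The set of single atoms that $\mathcal K'$ $f$-shatters has $\mu$-mass at most $2\gamma$.*

The second is that a loop child loses one dimension, in an approximate sense. Let $P_j(\mathcal K)$ be the largest number of $f$-patterns that $\mathcal K$ gives on $j$ distinct atoms, over all choices of the atoms and of $f$.

**Lemma 5.** *If $\mathcal K'$ is the family of a loop child of a call on $\mathcal K$, then $P_{j+1}(\mathcal K)\ge2(1-\eta)P_j(\mathcal K')$ for all $j\ge1$.*

## 4 Theoretical guarantees

### 4.1 Query complexity

Let $C$ be a sufficiently large absolute constant, and define

$$\Gamma=\min\Big\{2^{Ck^2}L^k\log L,\ \ (Ck^2L)^{2k+1},\ \ (Ck\bar h\log k)^{\bar h+3}\Big\},\qquad \bar h=\left\lceil\sqrt{\frac{2(L+1)}{\log k}}\right\rceil .$$

The third term is omitted when $k=1$.

**Theorem 6.** *Suppose $\mathcal G$ has graph dimension at most $k$ and splitting index $(\rho,\epsilon,\tau)$. With suitable parameters, for every target $g^*\in\mathcal G$,* ELIMINATE *outputs a structure within $\epsilon$ of $g^*$ with probability at least $1-\delta$. It uses*

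- *(a) at most $T=O\big(\Gamma\cdot(\frac k\rho\log\frac2\rho+\log\frac1\delta)\big)$ queries, and*
- *(b) $O\big(\frac T\tau\log^3\frac k{\rho\tau}\big)$ draws in expectation.*

The theorem extends to independent noisy responses in which the true response is more likely than any other by a margin $\lambda$. One repeats each query $O(\lambda^{-2}\log(T/\delta))$ times and takes the most frequent response. This count does not involve $|\mathcal Y|$, because singletons have VC dimension at most 1.

### 4.2 The Bayesian setting

The same recursion works under the average splitting index. For CHECK, we now run the DBAL query rule of Tosh and Dasgupta (2017) until a response contradicts the guess.

**Theorem 7.** *Suppose $\mathcal G$ is countable, with graph dimension at most $k$ and average splitting index $(\rho,\epsilon,\tau)$, and that $g^*$ is drawn from a known prior $\pi$. With probability at least $1-\delta$, the modified algorithm halts with a posterior of average diameter at most $\epsilon$ after*

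$$O\left(\frac\Gamma\rho\log\frac{\Gamma}{\epsilon\delta}\right)$$

*queries. It draws $O(1/\tau)$ atoms per query in expectation.*

### 4.3 Lower bounds

Our lower bounds hold for ordinary multiclass classification. Call an instance *$\tau$-regular* if:

- it is finite and $\mathcal D$ is uniform;
- $d(g,g')=\Pr_{a\sim\mathcal D}(g(a)\ne g'(a))$;
- it has splitting index and average splitting index $(1/2,\epsilon,\tau)$ for every $\epsilon$.

Say that the instance *requires $T$ queries* if no learner with a smaller budget comes within distance less than $\tau$ of a uniformly random target with probability at least $3/4$. The learner may be randomized and may query any atom.

**Theorem 8.** *There are $\tau$-regular instances of graph dimension at most $k$ that require*

- *(a) $\frac16\big\lfloor L/(2k^2\log L)\big\rfloor^k$ queries;*
- *(b) $\frac16\lfloor k/r\rfloor^r$ queries, provided that $k\ge2$ and $r=\lfloor\sqrt{2L/\log k}\rfloor-3\ge1$.*

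*When the bound in (a) is nonzero, its instance also requires $\frac1{24}\log|\mathcal Y|$ queries.*

Take $\epsilon=\tau/8$ and $\delta=1/8$. Deleting $|\mathcal Y|$ from (1) would give a learner that makes $O_k(L)$ queries, and whose posterior sample is within distance less than $\tau$ of the target with probability at least $(7/8)^2>3/4$. Part (a) rules this out for every $k\ge2$ and every algorithm. The last sentence of the theorem shows that the linear dependence of (1) on $\log|\mathcal Y|$ is attained.

Let $Q(k,\tau)$ be the least query budget that achieves accuracy $\epsilon$ with probability $3/4$ for every target, in every instance with graph dimension at most $k$ and splitting index $(1/2,\epsilon,\tau)$.

**Corollary 9.** *Fix $c>0$ and let $\tau\to0$.*

- *(i) If $k$ is fixed, then $Q(k,\tau)=L^{k+o(1)}$.*
- *(ii) If $k\le L^{1/2-c}$, then $Q(k,\tau)=L^{\Theta(k)}$.*
- *(iii) If $L^{1/2+c}\le k\le2^{L/8}$, then $Q(k,\tau)=2^{\Theta(\sqrt{L\log k})}$.*
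- *(iv) If $k=L^{\omega(1)}$ and $k=2^{o(L)}$, then $Q(k,\tau)=2^{(1+o(1))\sqrt{2L\log k}}$.*

Passive learnability is characterized by a smaller parameter than the graph dimension (Daniely and Shalev-Shwartz, 2014; Brukhim et al., 2022). A set $S$ of atoms is *DS-shattered* if there is a finite nonempty $F\subseteq\mathcal G|_S$ in which each member has, for each $a\in S$, a neighbor that differs from it exactly at $a$. The *DS dimension* is the largest size of such a set. It cannot replace the graph dimension in our bounds.

**Theorem 10.** *There is a $\tau$-regular instance of DS dimension at most $1$ that requires $\frac16\lfloor 1/(2\sqrt\tau)\rfloor$ queries.*

These results have three limitations. The bounds do not match in the window $k=L^{1/2+o(1)}$. The lower bounds do not address the dependence on $\rho$. Finally, ELIMINATE uses knowledge of $\mathcal D$, and we do not claim that it is computationally efficient.

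## 5 The hard examples

Our hard instances are pointer-chasing problems. The target is a chain of passwords hidden at secret sites, and cracking one password reveals the site of the next. Every response repeats the chain up to the point it concerns. This makes the splitting index large, since a false claim can be exposed with two atoms.

If the sites were chosen independently, the graph dimension would grow with the length of the chain. We instead move the site like an odometer with $r$ wheels. The length of the chain then multiplies across the wheels, while the graph dimension only adds.

### 5.1 Boards and sites

Fix integers $r\ge0$ and $b,\ell\ge1$. Let $m=b^r$, and let $n_i=2\ell b^{r-i+1}$ for $i\in[r]$. The *board* $H_i$ is a directed graph with layers $0,\dots,b-1$. Layer 0 consists of a single root. Each node outside the last layer has $n_i$ distinct, numbered out-neighbors in the next layer. Let $\mathrm{vc}(H_i)$ be the VC dimension of the node sets of the paths from the root to the last layer. We use two kinds of board.

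- **Tree boards.** $H_i$ is a complete $n_i$-ary tree. It has at most $n_i^b$ nodes, and $\mathrm{vc}(H_i)\le1$.
- **Flat boards.** Every layer after the first has $n_i$ nodes, and consecutive layers are completely joined. There are at most $bn_i$ nodes, and $\mathrm{vc}(H_i)\le b-1$.

Write each *time* $t\in\{0,\dots,m-1\}$ with $r$ digits in base $b$, most significant first. Passing from $t$ to $t+1$ increments one digit, in position $i(t)$, and resets the later digits to zero.

A *chain* $x$ consists of a password $z_t\in\{0,1\}^\ell$ for each time $t$, and a pointer $p_t\in[n_{i(t)}]$ for each $t<m-1$. It determines *sites* $u(t)\in H_1\times\dots\times H_r$. The site $u(0)$ is the tuple of roots. To get $u(t+1)$ from $u(t)$, move coordinate $i(t)$ to its $p_t$-th out-neighbor and reset all later coordinates to their roots.

We write $x$ as a string of $\ell m$ symbols: the bits of $z_0,z_1,\dots$ in order, with $p_t$ attached to the last bit of $z_t$. The prefix of length $\ell t$ determines $u(0),\dots,u(t)$.

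### 5.2 The class

An atom is a pair $(u,w)$ with $u\in H_1\times\dots\times H_r$ and $w\in\{0,1\}^\ell$. The responses are the prefixes of chains. To define $g_x(u,w)$, let $t$ be the earliest time that maximizes the number of leading coordinates shared by $u(t)$ and $u$.

- If $u\ne u(t)$, the response is the prefix of $x$ of length $\ell t$.
- If $u=u(t)$, the response is the prefix of length $\ell t+j$. Here $j$ is the first position where $w$ differs from $z_t$, or $j=\ell$ if there is none.

**Lemma 11.** *Let $n=2^\ell\prod_i|H_i|$ be the number of atoms, and suppose $n\le1/\tau$. With the uniform distribution and the classification distance, the class $\{g_x\}$*

- *(a) is $\tau$-regular,*
- *(b) has graph dimension at most $1+\sum_i\mathrm{vc}(H_i)$, and*
- *(c) requires $\ell b^r/6$ queries.*

Tree boards give Theorem 8(a). Flat boards give Theorems 8(b) and 10.

## Appendix A. Proofs from Section 3

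We use two standard facts.

**Lemma 12** (Sauer, 1972; Blumer et al., 1989). *Let $\mathcal R$ be a collection of subsets of $\mathcal A$ with VC dimension at most $v$.*

- *(i) On any $n$ atoms, $\mathcal R$ has at most $\sum_{j\le v}\binom nj\le(n+1)^v$ traces.*
- *(ii) There is an absolute constant $C_0$ with the following property. For any distribution $\mu$ and any $\gamma,\delta\in(0,1/2]$, with probability at least $1-\delta$, a sample of at least $\frac{C_0}\gamma(v\log\frac1\gamma+\log\frac1\delta)$ independent draws from $\mu$ meets every $R\in\mathcal R$ with $\mu(R)\ge\gamma$.*

### A.1 Proof of Lemma 2

For a far pair, let $R(g,g')=(\Delta_f(g)\cup\Delta_f(g'))\setminus U$. These sets have VC dimension $O(k)$, by Lemma 12(i).

Suppose $S\subseteq\mathcal A\setminus U$ meets all of them. CHECK queries $S$. If it finds no counterexample, it outputs any $g\in\mathcal G$ that agrees with $f$ on $S$. Since $g^*$ also agrees with $f$ on $S$, the pair $(g,g^*)$ is not far.

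Put $X=k/(\rho\tau)$. We show that, with probability at least $1/2$, a batch of $M=O(X\log^3X)$ draws contains such a set $S$ of size $O(\frac k\rho\log\frac2\rho)$. CHECK draws batches until this happens. If there are no far pairs, then $S=\emptyset$ works, so assume there are some.

Let $s=\lceil C_1\rho^{-1}\log X\rceil$. For a sequence $E$ of $s$ far pairs, let $W_E$ be the set of atoms that lie in $R(g,g')$ for at least $\rho s$ of the pairs in $E$. An atom outside $U$ that $\rho$-splits $E$ belongs to $W_E$, so $\mathcal D(W_E)\ge\tau/2$.

The sets $W_E$ have at most $(n+1)^{2ks}$ traces on $n$ atoms, so their VC dimension is $O(ks\log(2ks))$. By Lemma 12(ii), a batch of size $M=O(C_1^2X\log^3X)$ meets all of them with probability at least $1/2$. Choose the constant $C_1$ large enough that $\ln M<\rho s$, and fix such a batch.

Let $\nu$ be any finitely supported distribution over far pairs. We claim that some atom of the batch lies in $R(g,g')$ with $\nu$-probability at least $\rho/e^2$. Otherwise, draw $E$ from $\nu^s$. By the Chernoff bound, each atom of the batch lies in $W_E$ with probability at most $(e\cdot e^{-2})^{\rho s}<1/M$. Then some $W_E$ misses the batch, a contradiction.

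There are finitely many traces on the batch. The minimax theorem therefore gives a distribution over the batch under which every $R(g,g')$ has mass at least $\rho/e^2$. Applying Lemma 12(ii) to this distribution, and discarding atoms of $U$, gives $S$. ∎

### A.2 Proof of Lemma 3

We use induction from the leaves of the recursion. If a call returns in step 2, then $\sigma$ contains a pair $(a,y)$ with $a\notin U$ and $y\ne f(a)$. No member of $\mathcal K$ contains this pair. If it returns after step 5, then either $\mathcal K[\sigma]$ was already empty or the last child has eliminated it.

Now suppose a loop child with family $\mathcal K'$ is called at transcript $\sigma$ and returns at $\sigma'\supseteq\sigma$. Then $\mathcal K'[\sigma']=\emptyset$, so $\sigma'\notin\mathcal K'$. That is,

$$\Psi(\mathcal K[\sigma'])<(1-\eta)\Psi(\mathcal K[\sigma]).$$

The potential is at most $2\gamma_i^{-k}$, and the loop continues only while it is at least 1. The bound on the number of loop children follows. ∎

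### A.3 Proof of Lemma 4

For the last child, $\Psi(\mathcal K')<1$, and the term $j=1$ of (2) gives the claim.

For a loop child, let $\mathcal M=\mathcal K[\sigma]$ at the time of the call, and let $\psi=\Psi(\mathcal M)\ge1$. Give a tuple $(a_1,\dots,a_j)$, where $1\le j\le k$, the weight $\gamma^{-j}\prod_i\mu(a_i)$. The potential of a family is the total weight of the tuples that it $f$-shatters. Define

$$Y(a)=\sum_{j=1}^k\gamma^{-j}\Pr_{a_1,\dots,a_j\sim\mu}\big(\mathcal M\ f\text{-shatters }(a,a_1,\dots,a_j)\big).$$

No tuple of length $k+1$ is shattered, so $\mathbb E_{a\sim\mu}Y(a)\le\gamma\psi$.

Suppose $\mathcal K'$ $f$-shatters $a$. Then there are $\kappa_1,\kappa_0\in\mathcal K'$ with $\kappa_1(a)=f(a)\ne\kappa_0(a)$. The families $\mathcal K[\kappa_1]$ and $\mathcal K[\kappa_0]$ are subsets of $\mathcal M$, and each has potential at least $3\psi/4$. So the tuples shattered by both have weight at least $\psi/2$. Any such tuple, with $a$ prepended, is shattered by $\mathcal M$. Hence $Y(a)\ge\psi/2$, and Markov's inequality finishes the proof. ∎

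### A.4 Proof of Lemma 5

Keep the notation of the previous proof. Let $P=P_j(\mathcal K')$, which we may assume is positive. Take $\kappa_1,\dots,\kappa_P\in\mathcal K'$ with distinct $f'$-patterns on a set $S$ of $j$ atoms, for some reference $f'$.

Draw one of the tuples $f$-shattered by $\mathcal M$, with probability proportional to its weight, and let $a$ be its first entry. By the definition of $\mathcal K'$, each family $\mathcal K[\kappa_i]$ $f$-shatters the tuple, and hence $a$, with probability at least $1-\eta$. So some atom $a$ is $f$-shattered by $\mathcal K[\kappa_i]$ for at least $(1-\eta)P$ indices $i$. This atom is not in $S$, because $\kappa_i$ fixes the responses on $S$.

Use the reference $f'$ on $S$ and $f$ at $a$. Each of these indices then contributes two patterns of $\mathcal K$ on $S\cup\{a\}$, and all these patterns are distinct. ∎

## Appendix B. Proofs from Section 4

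### B.1 Proof of Theorem 6

We will choose parameters with

$$\prod_{i<h}6\gamma_i\le\tau/2,\tag{3}$$

together with a deterministic bound $N$ on the number of calls of depth at most $h$. For a large constant $C_2$, set

$$s_i=\left\lceil\frac{C_2}{\gamma_i}\left(k\log\frac1{\gamma_i}+\log\frac N\delta\right)\right\rceil.$$

**The run rarely aborts.** For a call that reaches step 3, let $Z$ be the set of atoms $a\in U$ to which no member of $\mathcal K$ assigns the response $g^*(a)$. A probe in $Z$ eliminates $\mathcal K$, and the call then has no children. Say that the call is *good* if

1. $\mu(\Delta_{g^*}(f))\le\gamma_i$, and
2. either $\mu(Z)<1/2$ or some probe lies in $Z$.

Given the past, a call fails to be good with probability at most $\delta/N$. For the first condition, apply Lemma 12(ii) to the sets $\Delta_{g^*}(g)$. The second condition fails with probability at most $2^{-s_i}$. So with probability at least $1-\delta$, all calls that reach step 3 are good. Assume that they are.

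Consider a call $(\mathcal K,U,f)$ at depth $i$, and a child $(\mathcal K',U',Z')$ that has children of its own. By the second condition, $\mathcal D(Z')<\mathcal D(U')/2$. The family $\mathcal K'$ assigns to each $a\in U'\setminus Z'$ both $g^*(a)$ and some other response. So either $f(a)\ne g^*(a)$, or $\mathcal K'$ $f$-shatters $a$. Since $U'\subseteq U$, the first condition and Lemma 4 give

$$\tfrac12\mathcal D(U')\le\mathcal D(U'\setminus Z')\le3\gamma_i\,\mathcal D(U).$$

By (3), a call at depth $h$ with a child would have $\mathcal D(U)\le\tau/2$. But such a call ends in step 2. Hence the run does not abort, and by Lemmas 2 and 3 its output is correct.

It remains to count. We give three settings, one for each term of $\Gamma$.

**The first two settings.** Take $\gamma_i=1/12$ and $h=\lceil L\rceil+1$, so that (3) holds. Take either

$$(\eta,J)=\big(2^{-k-2}/k,\ k\big)\qquad\text{or}\qquad(\eta,J)=\big(1/(4k),\ 2k\big).$$

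We claim that the $J$-th loop child on any path from the root is a leaf. Otherwise its family has a nonempty disagreement set, so it has $P_1=2$. Move up to the root, using Lemma 5 at loop children and the inclusion $\mathcal K[\sigma]\subseteq\mathcal K$ at last children. Together with Lemma 12(i), this gives

$$2^{J+1}(1-\eta)^J\le P_{J+1}(\mathcal K_0)\le\sum_{j\le k}\binom{J+1}j.$$

In the first setting, the left side is at least $2^{k+1}-\frac12$ and the right side is $2^{k+1}-1$. In the second, the left side exceeds $2^{2k}$ and the right side equals $2^{2k}$. This proves the claim.

By Lemma 3, each call has at most $B=O(k/\eta)$ loop children, where we take $B\ge2$. A call is identified by its path from the root, which is a word of length at most $h$ over $[B]\cup\{\text{last}\}$. The word contains at most $J$ letters from $[B]$, and if it contains $J$ then it ends with one. The number of calls is therefore at most

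$$\sum_{j<J}\binom{h+1}{j+1}B^j+\binom hJB^J\le2\big(B(h+1)\big)^J=:N.$$

This is $2^{O(k^2)}L^k$ in the first setting and $O(k^2L)^{2k}$ in the second. Each call makes $O(k+\log(N/\delta))$ probes. So the total number of probes is $O(\log\frac1\delta)$ times the corresponding term of $\Gamma$.

**The third setting.** Take $\eta=1/4$, $h=\bar h$ and $\gamma_i=k^{-(h-i)}/6$. The product in (3) is $k^{-h(h+1)/2}\le2^{-(L+1)}$, as required.

By Lemma 3, every call has at most $R=Ckh\log k$ children. So there are at most $R^i$ calls at depth $i$, and we may take $N=R^{h+1}$. Then $s_i=O(R^{h-i+2}\log\frac1\delta)$, and the total number of probes is at most

$$\sum_{i\le h}R^is_i=O\big(R^{h+3}\log\tfrac1\delta\big).$$

With the best of the three settings, there are $O(\Gamma)$ calls to CHECK and $O(\Gamma\log\frac1\delta)$ probes. Each probe takes at most $2/\tau$ draws in expectation. Lemma 2 now gives (a) and (b). ∎

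### B.2 Proof of Theorem 7

Let $\pi_\sigma$ be $\pi$ conditioned on consistency with $\sigma$. This is the law of $g^*$ given the history. Replace CHECK$(f,U)$ by the following loop.

1. If $\operatorname{avg-diam}(\pi_\sigma)\le\epsilon$, halt.
2. Draw atoms until one lies outside $U$ and $\rho$-average splits $\pi_\sigma$. Each draw succeeds with probability at least $\tau/2$.
3. Query that atom. Return if it is a counterexample, and repeat otherwise.

Fix the history at the start of a check, with posterior $\pi'$, and fix the stream of atoms that the check will draw. As long as the responses agree with $f$, the queries are determined. Let $V_j$ be the set of structures consistent with the history and with $f$ on the first $j$ of these queries. By average splitting,

$$\pi'(V_j)^2\operatorname{avg-diam}(\pi'|_{V_j})\le(1-\rho)^j.$$

Query $j+1$ is made only if $g^*\in V_j$ and $\operatorname{avg-diam}(\pi'|_{V_j})>\epsilon$. This has probability at most $e^{-\rho j/2}/\sqrt\epsilon$. So the check makes $O(\rho^{-1}\log\frac N{\epsilon\delta})$ queries, except with probability $\delta/N$.

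The bounds in Appendix B.1 on calls, probes and aborting use only the fact that CHECK has queried a counterexample when it returns. A union bound over the at most $N$ checks, with $\delta$ halved, completes the proof. ∎

### B.3 Proof of Theorem 8

We apply Lemma 11. In both parts we may assume that the stated bound is nonzero.

(a) Use tree boards with $r=k-1$, $\ell=\lfloor L/2\rfloor$ and $b=\lfloor L/(2k^2\log L)\rfloor\le\ell$. Then $n_i\le2\ell b^{k-1}\le L^k$, so

$$\log n\le\ell+rbk\log L\le L.$$

The graph dimension is at most $1+r=k$, and the instance requires $\ell m/6\ge b^k/6$ queries.

There are at most twice as many prefixes as chains. Since $k\log L\le2\ell$, we get $\log|\mathcal Y|\le1+\ell m+mk\log L\le4\ell m$. This gives the last sentence of the theorem.

(b) Use flat boards with $\ell=1$ and $b=\lfloor k/r\rfloor$. The graph dimension is at most $1+r(b-1)\le k$, and

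$$n\le2\prod_{i=1}^r2b^{r-i+2}=2^{r+1}b^{r(r+3)/2}\le k^{(r+3)^2/2}\le2^L.$$

The instance requires $b^r/6$ queries. ∎

### B.4 Proof of Corollary 9

Theorem 6 gives $Q(k,\tau)=O(k\Gamma)$. Theorem 8, with $\epsilon=\tau/8$, gives the lower bounds.

For (i), compare the first term of $\Gamma$ with Theorem 8(a). For (ii), use the second term, and note that $L/(2k^2\log L)\ge L^c$ for large $L$.

For (iii) and (iv), compare the third term with Theorem 8(b). In case (iii), both $\bar h$ and $r$ are $\Theta(\sqrt{L/\log k})$, and both $\log(Ck\bar h\log k)$ and $\log\lfloor k/r\rfloor$ are $\Theta(\log k)$. In case (iv), the first two quantities are $(1+o(1))\sqrt{2L/\log k}$ and tend to infinity, and the last two are $(1+o(1))\log k$. ∎

### B.5 Proof of Theorem 10

Use one flat board, with $\ell=1$ and $b=\lfloor1/(2\sqrt\tau)\rfloor$. Then $n\le4b^2\le1/\tau$, and Lemma 11 gives regularity and the query bound.

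An atom whose node is in layer $j$ returns the prefix of length $j+1$ if the chain visits that node, and the empty prefix otherwise. So a nonempty response determines the responses of all atoms in the same or earlier layers.

Suppose $F$ witnesses that $S$ is DS-shattered, with $|S|\ge2$. Let $a\in S$ be in the deepest layer that $S$ meets. Members of $F$ give at least two responses at $a$, so some member gives a nonempty one. That member has no neighbor at any other atom of $S$, a contradiction. ∎

## Appendix C. Proofs from Section 5

### C.1 What a response reveals

For $0\le c<r$, a *$c$-block* is a maximal set of times with the same first $c$ digits. It is an interval of $b^{r-c}$ times. Coordinate $i$ of $u(t)$ lies in the layer given by digit $i$ of $t$. Two facts follow from the construction.

- Two sites $u(t),u(t')$ share their first $c$ coordinates exactly when $t,t'$ share their first $c$ digits.
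- As $t$ runs through a $c$-block $I$, coordinate $c+1$ of $u(t)$ traces a path $\mathsf P_I(x)$ from the root of $H_{c+1}$ to its last layer. The paths of different blocks are determined by disjoint sets of pointers.

For a proper prefix $v$ of a chain, call $t_v=\lfloor|v|/\ell\rfloor$ its *current time*.

**Lemma 13.** *Let $v$ be a proper prefix, and let $x$ range over the chains that extend $v$. Every atom $a=(u,w)$ has one of three types.*

1. *$g_x(a)$ is a fixed prefix of $v$.*
2. *$u=u(t_v)$, and $w$ agrees with the bits of $z_{t_v}$ that appear in $v$. In this case $g_x(a)$ is longer than $v$.*
3. *There are a $c$-block $I\ni t_v$ and a node $\beta\in H_{c+1}$, not visited by $\mathsf P_I$ up to time $t_v$, with the following property. If $\beta\notin\mathsf P_I(x)$, then $g_x(a)$ is a fixed prefix of $v$. If $\beta\in\mathsf P_I(x)$, then $|v|<|g_x(a)|\le\ell(1+\max I)$.*

*Proof.* The sites $u(0),\dots,u(t_v)$ are determined by $v$. Let $c$ be the largest number of leading coordinates that one of them shares with $u$. Let $t'\le t_v$ be the earliest time that attains it.

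If $c=r$, then $u=u(t')$. The atom has type 2 if it meets the condition for that type, and it has type 1 otherwise.

If $c<r$, let $I$ be the $c$-block of $t'$ and let $\beta=u_{c+1}$. The response is the prefix of length $\ell t'$, unless some site shares $c+1$ leading coordinates with $u$. Any such site has its time in $I$ and after $t_v$, and one exists exactly when $\beta\in\mathsf P_I(x)$. If $t_v\notin I$, then $I$ ends before $t_v$, and the atom has type 1. Otherwise it has type 3. ∎

### C.2 Proof of Lemma 11

**(a)** We first show that for every $f:\mathcal A\to\mathcal Y$ there are atoms $a,a'$ such that at most one structure agrees with $f$ on both. Choose $a$ so that $v=f(a)$ is as long as possible. Any chain $x$ with $g_x(a)=v$ extends $v$. If $v$ is a whole chain, take $a'=a$. Otherwise, take $a'$ of type 2 for $v$. Then $g_x(a')$ is longer than $v$, so it differs from $f(a')$.

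Now put any nonnegative weights on pairs of distinct structures. For each atom, let $f$ give a response that maximizes the surviving weight. No pair survives both $f(a)$ at $a$ and $f(a')$ at $a'$. So at one of these two atoms, at most half of the weight survives any response. That atom has mass $1/n\ge\tau$. This proves both splitting properties.

**(b)** Suppose the sets $\Delta_f(g_x)$ shatter a nonempty set $S$. Some structure agrees with $f$ on all of $S$, so the responses $f(a)$, $a\in S$, are prefixes of one chain. Let $v=f(a^*)$ be the longest. The structures that agree with $f$ at $a^*$ extend $v$, and they give every agreement pattern on $S\setminus\{a^*\}$. If $v$ is a whole chain, this forces $|S|=1$.

Otherwise, each $a\in S\setminus\{a^*\}$ receives the response $f(a)$, a prefix of $v$, from some extensions of $v$ but not from all. So it has type 3, and $g_x(a)=f(a)$ exactly when $\beta_a\notin\mathsf P_{I_a}(x)$. Only one $c$-block contains $t_v$. The atoms associated with that block therefore have distinct nodes $\beta_a$, and these nodes are shattered by the paths of $H_{c+1}$. There are at most $\mathrm{vc}(H_{c+1})$ such atoms. Summing over $c$ proves the bound.

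**(c)** The atom $(u(m-1),z_{m-1})$ returns all of $x$. So distinct chains give distinct structures, at distance at least $1/n\ge\tau$, and the learner must identify $x$. Under a uniformly random target, all bits and pointers are independent and uniform. By averaging, we may assume that the learner is deterministic. Let its budget be $T$.

We keep the learner's information in the following form: $x$ extends a known prefix $v$, and $x$ satisfies a list of *exclusions* "$\beta\notin\mathsf P_I(x)$". We stop if $v$ becomes the whole chain.

A query preserves this form. Let $v'$ be the longer of $v$ and the response, and suppose that $v'$ is proper. Apply Lemma 13 to $v'$. The queried atom cannot have type 2, because its response is not longer than $v'$. So the new information is that $x$ extends $v'$, together with at most one exclusion, on a block that contains $t_{v'}$.

We also help the learner. As soon as a $c$-block $I$ has collected $n_{c+1}/2$ exclusions, we reveal $x$ up to the end of $I$. This lengthens $v$ by at most $\ell b^{r-c}=n_{c+1}/2$, and it happens at most once for each block. There are at most $T$ exclusions, so these gifts add at most $T$ symbols in total. Moreover, before each query, every $c$-block that contains $t_v$ has fewer than $n_{c+1}/2$ exclusions.

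We now bound the expected growth of $|v|$ in one query, by the type of the atom for $v$.

- For type 1, there is no growth.
- For type 2, the unrevealed bits are uniform, since exclusions involve only pointers. The expected growth is at most 2.
- For type 3, the paths of different blocks are independent given $v$, so only the exclusions on $I$ matter. Given $v$ alone, a node not yet visited lies on $\mathsf P_I(x)$ with probability at most $1/n_{c+1}$. The exclusions on $I$ concern unvisited nodes, so together they hold with probability at least $1/2$. Thus $\beta\in\mathsf P_I(x)$ has conditional probability at most $2/n_{c+1}$. The growth in that event is at most $n_{c+1}/2$, so the expected growth is at most 1.

At the end, then, $\mathbb E|v|\le3T$. So $v$ is the whole chain with probability at most $3T/(\ell m)$. If it is not, the last bit of $x$ is still uniform. The learner therefore succeeds with probability at most

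$$\frac12+\frac{3T}{2\ell m}.$$

For this to be at least $3/4$, we need $T\ge\ell m/6=\ell b^r/6$. ∎
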